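# An Exponential Separation Between Two and Three Observed Particles in a Small-Noise Interacting Particle System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online estimator of Sharrock, Kantas and Pavliotis learns the drift of $N$ interacting diffusions from the trajectories of three particles. We show that, for general smooth pair interactions, no method can lower this number. We construct a smooth, bounded, non-gradient model, affine in a parameter $\theta\in[-1,1]$, with independent additive noise of small intensity $\sigma$. For $1/\sigma\le N\le e^{c/\sigma}$ and $t\le e^{c/\sigma}$, the three-particle estimator has mean square error $O(1/(\sigma t)+1/N)$. Over the same period, no estimator based on two trajectories improves on the worst-case risk of ignoring the data by more than a prescribed $\varepsilon$. By contrast, no bounded pair interaction can conceal a large likelihood contrast from three particles. For $m$-body interactions the threshold is $2m-1$, and the separation is exponential when $N$ is of order $e^{c/\sigma}$. The construction makes the particles carry out a proactive secret sharing scheme.

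## 1 Introduction

Mean-field interacting particle systems (IPSs) have been studied since the work of McKean [13]; see [20] for the classical theory. Their drift can be estimated by maximum likelihood when every particle is observed [6, 11], and this can be done recursively [15, 19].

In a large system, one can usually follow only a few particles. Sharrock, Kantas and Pavliotis [16] showed that three suffice for stochastic gradient descent on the asymptotic log-likelihood. One particle supplies the response, and the other two supply separate samples of the interaction term and of its parameter derivative.

The number three thus arises from the form of one gradient, and it need not be a feature of the statistical problem. Indeed, when the system settles around a unique mean-field equilibrium, one trajectory can be enough [8, 14, 17]. The three-particle update, however, makes no reference to an equilibrium, and the experiments in [16] suggest that it works well beyond that setting.

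This raises the question of whether some other method, online or not, could always match it using two particles. We show that none can.

### 1.1 Contributions

**Lower bound.** We give a smooth pair interaction for which two trajectories carry almost no information about the parameter until time $e^{c/\sigma}$ (Theorem 2). This holds for small noise $\sigma$ and $1/\sigma\le N\le e^{c/\sigma}$. The initial states are i.i.d., with a law that does not depend on the parameter. The interaction is not of gradient form, so the example lies outside the convexity assumptions of [16].

**Upper bounds.** In the same model and over the same period, the estimator of [16] has mean square error $O(1/(\sigma t)+1/N)$, uniformly in the parameter. For every bounded interaction, three trajectories control the likelihood contrast up to an error $O(1/N)$ (Proposition 1). Three is therefore the exact threshold for such a guarantee.

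**Higher-order interactions.** For bounded $m$-body interactions, $2m-1$ trajectories control the contrast. An analogous small-noise example shows that $2m-2$ do not (Theorem 7).

### 1.2 Related Work

**Estimation from few particles.** Single-trajectory estimators for ergodic mean-field models appear in [8, 14]. The online method of [17] replaces the two auxiliary particles of [16] by simulated ones. It assumes a unique invariant law and uniform-in-time propagation of chaos. Its multi-species extension [18] assumes a contraction condition, and studies what can be identified when entire species are hidden. In our example the particles are exchangeable, and the obstruction is the number observed. We know of no earlier lower bound of this kind.

The use of two auxiliary samples parallels double sampling in reinforcement learning [2]. Henderson's theorem [9] gives a positive counterpart to our result in equilibrium, where pair correlations determine a pair potential.

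**Secret sharing and computation by dynamical systems.** The hiding mechanism is borrowed from cryptography. Refreshing shares against an adversary who moves between parties is proactive secret sharing [10]. Randomly redrawn committees appear in [3], and cancelling pairwise masks in [5]. We implement these using clock-gated relaxation, as in [4], and a shared phase clock, as in [1]. We also use reflection coupling [12]. Our contribution is to realise the scheme in a non-degenerate mean-field diffusion while keeping the likelihood contrast large.

### 1.3 Paper Organisation

Section 2 introduces the model and the estimator. Section 3 constructs the example, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$. Total variation distance is normalised to lie in $[0,1]$. A kernel is *periodic* if it is periodic in every spatial coordinate. Unless stated otherwise, constants $c,C>0$ depend only on the accuracy $\varepsilon$ and the interaction order $m$. The value of $C$ may change between lines.

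### 2.2 The Model

We consider the IPS on $\mathbb R^d$ given by
$$
\mathrm dx^i_t=B(\theta,x^i_t,\mu^N_t)\,\mathrm dt+\sigma\,\mathrm dw^i_t,\qquad B(\theta,x,\mu)=\int b(\theta,x,x')\,\mu(\mathrm dx'),\tag{1}
$$
for $i\in[N]$. Here $\mu^N_t$ is the empirical measure, $\sigma>0$, and the $w^i$ are independent Brownian motions. The initial states are i.i.d. with law $\mu_0$, independent of the noise. For an *$m$-body* interaction, $b$ has $m$ spatial arguments, and $B$ is its integral against $\mu^{\otimes(m-1)}$. Thus (1) is the case $m=2$.

The observer follows particles $1,\dots,k$. For a time interval $I$, let $\mathsf d_k(I;\theta,\theta_0)$ be the total variation distance between the laws of $(x^1_t,\dots,x^k_t)_{t\in I}$ under $\theta$ and $\theta_0$. We abbreviate $\mathsf d_k(I)=\mathsf d_k(I;1,-1)$.

### 2.3 The Objective Function and the Estimator

Define the likelihood contrast
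$$
\mathcal L_I(\theta;\theta_0)=\frac1{2|I|}\int_I\mathbb E_{\theta_0}\big\|B(\theta,x^1_t,\mu^N_t)-B(\theta_0,x^1_t,\mu^N_t)\big\|^2\,\mathrm dt .
$$
This is the objective of [16] on a finite window, without the weight $\sigma^{-2}$. The expected log-likelihood ratio that the whole system accumulates during $I$ is $N|I|\sigma^{-2}\mathcal L_I$.

For a scalar parameter, the three-particle estimator of [16] is
$$
\mathrm d\vartheta_t=-\gamma_t\sigma^{-2}\,\partial_\theta b(\vartheta_t,x^1_t,x^2_t)\cdot\big[b(\vartheta_t,x^1_t,x^3_t)\,\mathrm dt-\mathrm dx^1_t\big].\tag{2}
$$
We start it at $0$, and report the point $\hat\theta_t$ of $[-1,1]$ nearest to $\vartheta_t$.

## 3 The Construction

### 3.1 The Mechanism

Three random committees of particles, $\mathsf A$, $\mathsf B$ and $\mathsf C$, hold signs $\alpha_{\mathsf A},\alpha_{\mathsf B},\alpha_{\mathsf C}$. For $\theta=\pm1$, the dynamics enforce $\alpha_{\mathsf A}\alpha_{\mathsf B}\alpha_{\mathsf C}=\theta$.

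A pair interaction can monitor this constraint. A member of $\mathsf C$ knows $\alpha_{\mathsf C}$, so it can feel the force $\alpha_{\mathsf A}-\theta\alpha_{\mathsf C}\alpha_{\mathsf B}$, with one term supplied by each of the other committees. This force vanishes at the true parameter and not at its negative. The contrast therefore stays large, although no two signs reveal $\theta$.

Two leaks must be closed.

- The committees are redrawn regularly, so that three fixed particles can learn. A single particle could then collect the signs over time. To prevent this, each pair of committees multiplies both of its signs by a fresh random *mask* in every cycle.
- The committees have unequal sizes, so the force is not exactly zero, and its mean reveals $\alpha_{\mathsf A}$. The members of $\mathsf A$ therefore carry a weight which corrects the imbalance and leaves only symmetric noise.

### 3.2 The Coordinates

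Fix $\varepsilon\in(0,1)$ and a power of two $L=2^J\ge24/\varepsilon$. A *role* is an element of $\{0,\dots,L-1\}$. The committees are the roles in $\mathcal T=\{\mathsf A,\mathsf B,\mathsf C\}=\{3,4,5\}$, and $E$ ranges over the two-element subsets of $\mathcal T$.

A particle has eleven coordinates: a clock $z$ and ten *registers*. The *control* registers are a coin $\xi$, a current role $\rho$ and a previous role $\rho'$. The *data* registers are an incoming sign $v$, an outgoing sign $s$, an error $e$, a weight $y$ and three masks $u_E$. Under $\mu_0$, the role $\rho$ is uniform on $\{0,\dots,L-1\}$ and all other coordinates are zero.

Choose smooth functions as follows.

- $S$ is odd and non-decreasing, with $S(r)=r$ for $|r|\le\frac12$ and $S(r)=1$ for $r\ge1$.
- $Q$ is even and takes values in $[-1,1]$. It equals $1$ for $|r|\le\frac12$ and $-1$ for $|r|\ge1$.
- For each role $l$, $\chi_l$ takes values in $[0,1]$. It equals $1$ for $|r-l|\le\frac14$ and $0$ for $|r-l|\ge\frac12$. Set $\chi_E=\sum_{l\in E}\chi_l$.
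- For $p\in[7]$, $\psi_p$ is $7$-periodic and takes values in $[0,1]$. Within $[0,7]$, it equals $1$ on $[p-0.85,p-0.15]$ and vanishes outside $(p-0.9,p-0.1)$.

### 3.3 The Dynamics

Put $K=1/\sigma$ and work with the rescaled process $X^i_t=x^i_{Kt}$. Its noises $\omega^i_t=\sigma w^i_{Kt}$ have variance $1/K$ per unit time. Write $\langle F\rangle=N^{-1}\sum_jF(X^j)$. The clocks and weights satisfy
$$
\begin{aligned}
\mathrm dz^i&=\mathrm dt+K(\langle z\rangle-z^i)\,\mathrm dt+\mathrm d\omega^i_z,\\
\mathrm dy^i&=K\psi_4(z^i)\big(\langle\chi_{\mathsf B}(\rho)\rangle-\langle\chi_{\mathsf A}(\rho)\rangle\,y^i\big)\,\mathrm dt+\mathrm d\omega^i_y .
\end{aligned}\tag{3}
$$
Every other register $r$ satisfies
$$
\mathrm dr^i=K\sum_p\psi_p(z^i)\,(f^i_{r,p}-r^i)\,\mathrm dt+\mathrm d\omega^i_r .\tag{4}
$$
The sum runs over the phases $p$ in which $r$ is listed below, and $f^i_{r,p}$ is the listed *target*.

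| Phase | Register | Target |
|---|---|---|
| 1 (erase) | $\xi,v,e,u_E$ | $0$ |
| | $\rho'$ | $\sum_l l\,\chi_l(\rho^i)$ |
| 2 (toss) | $\xi$ | $8S(\xi^i)$ |
| 3 (redraw) | $\rho$ | $\sum_l(2l\bmod L)\,\chi_l(\rho'^{\,i})+\frac12(1+S(\xi^i))$ |
| 4 (copy) | $v$ | $8L\sum_{l\in\mathcal T}\chi_l(\rho^i)\langle\chi_l(\rho')S(s)\rangle$ |
| 5 (agree) | $v$ | $8L\sum_{l\in\mathcal T}\chi_l(\rho^i)\langle\chi_l(\rho)S(v)\rangle$ |
| | $u_E$ | $8L\,\chi_E(\rho^i)\langle\chi_E(\rho)S(u_E)\rangle$ |
| 6 (check) | $e$ | $L\chi_{\mathsf C}(\rho^i)\big[\langle\chi_{\mathsf A}(\rho)S(v)y\rangle-\theta S(v^i)\langle\chi_{\mathsf B}(\rho)S(v)\rangle\big]$ |
| | $s$ | $0$ |
| 7 (mask) | $s$ | $2Q(e^i)S(v^i)\sum_{l\in\mathcal T}\chi_l(\rho^i)\prod_{E\ni l}S(u^i_E)$ |

We regard $y$ as listed in phase 4.

Every drift is affine in the empirical measure. In the original time scale, the system therefore has the form (1), with
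$$
b=\beta+\sigma\mathbf e_z ,\tag{5}
$$
where $\mathbf e_z$ is the unit vector of the clock coordinate. The kernel $\beta$ is smooth, affine in $\theta$, and independent of $N$ and $\sigma$.

Finally, we make $\beta$ periodic. Let $\iota$ be a smooth periodic function, with period a multiple of $7$, which equals the identity on $[-8L-1,8L+1]$. In the formulas for the drift, replace every register value and every clock difference $z^j-z^i$ by its image under $\iota$.

## 4 Theoretical Results

### 4.1 Preliminary Results

We first record a quantitative form of the identity behind (2). It requires no ergodicity or propagation of chaos.

**Proposition 1.** *Consider a measurable $m$-body kernel with $\|b\|\le M$ at $\theta$ and $\theta_0$. Suppose that $\sigma\le M$, $N\ge2m-1$ and $|I|\ge1$. Then*
$$
\mathcal L_I(\theta;\theta_0)\le 6M^2\sqrt{\mathsf d_{2m-1}(I;\theta,\theta_0)}+\frac{16m^2M^2}{N}.
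$$

*Proof.* See Appendix B.1. ∎

### 4.2 Main Results

#### 4.2.1 Pair Interactions

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $b$ and $\mu_0$ be as in Section 3. There are $c,C,\sigma_0>0$ such that the following hold whenever*
$$
\sigma\le\sigma_0,\qquad 1/\sigma\le N\le e^{c/\sigma},\qquad T=e^{c/\sigma}.\tag{6}
$$

*(i) Two particles satisfy*
$$
\mathsf d_2([0,T])\le\varepsilon,\qquad \mathsf d_2([9/\sigma,T])\le e^{-c/\sigma}.
$$

*(ii) With learning rate $\gamma_t=30L\sigma^3/(1+\sigma t)$, the three-particle estimator satisfies, for all $t\le T$,*
$$
\sup_{\theta_0\in[-1,1]}\mathbb E_{\theta_0}|\hat\theta_t-\theta_0|^2\le C\Big(\frac1{1+\sigma t}+\frac1N\Big).
$$

*(iii) For all $\theta,\theta_0\in[-1,1]$ and all intervals $I\subset[0,T]$ with $|I|\ge C/\sigma$, we have $\mathcal L_I(\theta;\theta_0)\ge c(\theta-\theta_0)^2$.*

*Proof.* See Appendices B.2–B.4. ∎

**Corollary 3.** *Under (6), every estimator $\tilde\theta$ based on $(x^1_t,x^2_t)_{t\le T}$ satisfies*
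$$
\sup_{\theta_0\in[-1,1]}\mathbb E_{\theta_0}|\tilde\theta-\theta_0|^2\ge1-\varepsilon .
$$

*Proof.* We have $\frac12[(\tilde\theta-1)^2+(\tilde\theta+1)^2]\ge1$. Integrate this against the minimum of the two laws at $\theta_0=\pm1$, which has mass at least $1-\varepsilon$. ∎

The constant estimator $0$ has worst-case risk $1$, so two trajectories are almost useless. Moreover, parts (i) and (iii) show that Proposition 1 fails with $\mathsf d_2$ in place of $\mathsf d_3$, even if its constants may grow polynomially in $1/\sigma$.

**Remark 4.** Take $\sigma=1/N$. Three particles then reach any fixed accuracy in time $O(N)$, while two need time $e^{cN}$. For $\sigma=(\log N)^{-2}$, the corresponding times are $O(\log^2N)$ and $N^{c\log N}$.

**Remark 5.** The restriction $N\le e^{c/\sigma}$ cannot be removed. Consider any bounded Lipschitz pair kernel, and let $\mu_t$ be the mean-field law. The synchronous coupling [20] gives
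$$
\mathbb E\|B(\theta,x^1_t,\mu^N_t)-B(\theta,x^1_t,\mu_t)\|^2\le Ce^{Ct}/N,
$$
with $C$ depending on the kernel. By Girsanov's theorem and Pinsker's inequality, three trajectories on $[0,t]$ are within total variation $Ce^{Ct}/(\sigma\sqrt N)$ of independent mean-field copies. Hence
$$
\mathsf d_3([0,t])\le3\,\mathsf d_1([0,t])+Ce^{Ct}/(\sigma\sqrt N).
$$
So if $\mathsf d_3\ge0.9$ and $\mathsf d_2\le0.1$ at a time $t=O(1/\sigma)$, then $N\le e^{O(1/\sigma)}$.

**Remark 6.** Theorem 2 does not conflict with the one-particle results of [8, 14, 17]. In our example, the empirical measure makes a new macroscopic random choice in every cycle, so it does not stay near a deterministic limit. The theorem shows that some stability assumption is needed for general one-particle or two-particle guarantees.

#### 4.2.2 Higher-Order Interactions

**Theorem 7.** *Fix $m\ge3$ and $\varepsilon\in(0,1)$. There are a dimension $d$, a smooth periodic $m$-body kernel $\beta$ affine in $\theta$, a law $\mu_0$, and $c,C,\sigma_0>0$ with the following property. For the kernel (5), under (6), and for $9/\sigma\le t\le T$,*
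$$
\begin{aligned}
\mathsf d_{2m-2}([0,t])&\le\varepsilon+C\sqrt{t/(\sigma^2N)},\\
\mathsf d_{2m-2}([9/\sigma,t])&\le e^{-c/\sigma}+C\sqrt{t/(\sigma^2N)},\\
\mathsf d_{2m-1}([0,t])&\ge1-Ce^{-c\sigma t}-e^{-c/\sigma}.
\end{aligned}
$$
*The conclusion of Theorem 2(iii) also holds.*

*Proof.* See Appendix B.5. ∎

For $N=\lfloor e^{c/\sigma}\rfloor$, it follows that $2m-1$ particles distinguish $\theta=\pm1$ in time $O(1/\sigma)$, while $2m-2$ particles need time at least $e^{c/(2\sigma)}$. Thus the number $2m-1$ in Proposition 1 is optimal for every $m\ge2$.

## 5 Conclusion

For general smooth pair interactions, the three observed particles of [16] are necessary as well as sufficient for controlling the likelihood contrast. With two, the required observation time can grow exponentially, even if unlimited computation and memory are allowed.

Our example is engineered and non-reversible. We do not know whether a similar separation occurs for gradient systems. For $m\ge3$, we also do not know whether the term $\sqrt{t/(\sigma^2N)}$ in Theorem 7 can be removed, as it can for $m=2$.

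## References

1. D. Angluin, J. Aspnes and D. Eisenstat. Fast computation by population protocols with a leader. *Distributed Computing* 21, 2008.
2. L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
3. F. Benhamouda, C. Gentry, S. Gorbunov, S. Halevi, H. Krawczyk, C. Lin, T. Rabin and L. Reyzin. Can a public blockchain keep a secret? *TCC*, 2020.
4. M. S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. *Theoret. Comput. Sci.* 138, 1995.
5. D. Chaum. The dining cryptographers problem. *J. Cryptology* 1, 1988.
6. L. Della Maestra and M. Hoffmann. The LAN property for McKean–Vlasov models in a mean-field regime. *Stochastic Process. Appl.* 155, 2023.
7. I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.
8. V. Genon-Catalot and C. Larédo. Parametric inference for ergodic McKean–Vlasov stochastic differential equations. *Bernoulli* 30, 2024.
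9. R. L. Henderson. A uniqueness theorem for fluid pair correlation functions. *Phys. Lett. A* 49, 1974.
10. A. Herzberg, S. Jarecki, H. Krawczyk and M. Yung. Proactive secret sharing or: how to cope with perpetual leakage. *CRYPTO*, 1995.
11. R. A. Kasonga. Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.* 50, 1990.
12. T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14, 1986.
13. H. P. McKean. A class of Markov processes associated with nonlinear parabolic equations. *Proc. Natl. Acad. Sci. USA* 56, 1966.
14. G. A. Pavliotis and A. Zanoni. Eigenfunction martingale estimators for interacting particle systems and their mean field limit. *SIAM J. Appl. Dyn. Syst.* 21, 2022.
15. L. Sharrock, N. Kantas, P. Parpas and G. A. Pavliotis. Online parameter estimation for the McKean–Vlasov stochastic differential equation. *Stochastic Process. Appl.* 162, 2023.
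16. L. Sharrock, N. Kantas and G. A. Pavliotis. Efficient online learning in interacting particle systems. arXiv:2602.20875, 2026.
17. L. Sharrock, N. Kantas and G. A. Pavliotis. Recursive maximum likelihood estimation for interacting particle systems using virtual particles. arXiv:2605.00786, 2026.
18. L. Sharrock, N. Kantas and G. A. Pavliotis. Parameter estimation for multi-species interacting diffusions. arXiv:2612.30677, 2026.
19. J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time. *SIAM J. Financial Math.* 8, 2017.
20. A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, 1991.

## Appendix A. Behaviour of the Construction

Except in Appendix B.1, time is rescaled as in Section 3.3, $K$ is large, and (6) holds. We consider only cycles that begin before time $\sigma T$.

We analyse (3)–(4) without the map $\iota$. These equations have locally Lipschitz coefficients of linear growth, so they are well posed [7]. On the good event of Proposition 12, $\iota$ acts as the identity. The two versions of the system, and of the estimator, then coincide.

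Call an event *negligible* if its probability is at most $Ce^{-c_0K}$, where $c_0>0$ does not depend on $c$. We shall discard $O(Ne^{cK})$ negligible events. If $c\le\min\{c_0/5,1/L\}$, their union has probability at most $e^{-2cK}$.

Set $\delta=0.01$ and $R=8L+1$. A scalar noise is *small* if it oscillates by at most $\delta$ on every subinterval of $[0,\sigma T+20]$ of length at most $10$. By the Gaussian maximal inequality, we may discard the event that some noise is not small. Let $\Omega_z$ be the event that all clock noises are small.

### A.1 Clocks and Registers

**Lemma 8.** *Suppose that $\mathrm dr=a_t(f_t-r)\,\mathrm dt+\mathrm d\omega$ on $[t',t]$, where $a\ge0$, $t-t'\le10$ and $\omega$ is small. Then*
$$
r_t=\lambda r_{t'}+(1-\lambda)\bar f+\zeta_t,\qquad \lambda=e^{-\int_{t'}^ta},\qquad \zeta_t=\int_{t'}^te^{-\int_u^ta}\,\mathrm d\omega_u .
$$
*Here $\bar f$ is a weighted average of $f$ over the times at which $a>0$, and $|\zeta_t|\le\delta$.*

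*Proof.* The formula is variation of constants. The function $\phi(u)=e^{-\int_u^ta}$ is non-decreasing, with $\phi(t)=1$. Integration by parts gives
$$
\zeta_t=\phi(t')(\omega_t-\omega_{t'})+\int_{t'}^t(\omega_t-\omega_u)\,\mathrm d\phi(u),
$$
which is an average of increments of $\omega$. ∎

We have $\langle z\rangle_t=t+\langle\omega_z\rangle_t$. Also, $z^i-\langle z\rangle$ relaxes to zero at rate $K$, with noise $\omega_z^i-\langle\omega_z\rangle$. On $\Omega_z$, the argument of Lemma 8 on successive unit intervals gives $|z^i-\langle z\rangle|\le3\delta$. Let $t_k$ be the first time at which $\langle z\rangle=k$. Then
$$
|t_{k+1}-t_k-1|\le\delta,\qquad |z^i_{t_k+h}-k-h|\le4\delta\quad(0\le h\le2).
$$
*Phase $p$ of cycle $n\ge1$* is $[t_k,t_{k+1}]$ with $k=7(n-1)+p-1$. Its *core* is $[t_k+0.2,t_k+0.8]$. During the phase, only $\psi_p(z^i)$ can be non-zero, and it equals $1$ on the core.

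The clocks form a closed system, so we treat their paths as known at time zero. All constructions below that refer to phases are carried out on $\Omega_z$. Off this event, we leave noises and drifts unchanged.

After a phase in which it is listed, a register is said to *hold* from the end of the core until its next listed phase begins. Lemma 8 gives the following rule.

> **Writing rule.** If all targets lie in $[-R+1,R-1]$, the register stays in $[-R,R]$. While it holds, it is within $2\delta$ of the convex hull of the targets of its last listed phase.

The rule also applies to $y$, with target $\langle\chi_{\mathsf B}(\rho)\rangle/\langle\chi_{\mathsf A}(\rho)\rangle$, provided that $\langle\chi_{\mathsf A}(\rho)\rangle\ge0.9/L$.

**Lemma 9.** *Let a non-empty set $G\subset[N]$ and $\kappa\in[7,18]$ be known at the start of a phase. Suppose that, during the phase, $r^i$ has target $\kappa|G|^{-1}\sum_{j\in G}S(r^j)$ and $|r^i|\le R$, for all $i\in G$. Suppose also that the noises are small.*

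*Then, outside a negligible event, there is a sign $\alpha$ such that $S(r^i)=\alpha$ for all $i\in G$ while the registers hold. If $\alpha'r^i\ge2$ for all $i\in G$ at the start of the phase, for some sign $\alpha'$, then $\alpha=\alpha'$.*

*Proof.* Suppose that all $r^i\ge2$ at some time in the phase. As long as all $r^i\ge1$, the target is $\kappa$, and Lemma 8 gives $r^i\ge2-\delta$. This bound therefore persists until the next listed phase. The same holds with signs reversed. This proves the last claim, and it remains to reach such a state.

Shift time so that the core is $[0,0.6]$. Write $r^i=U+\zeta^i$, where $\mathrm d\zeta^i=-K\zeta^i\mathrm dt+\mathrm d\omega^i$ and $\zeta^i_0=r^i_0$. Then $U$ does not depend on $i$, and
$$
\dot U=K\Big(\frac{\kappa}{|G|}\sum_{j\in G}S(U+\zeta^j)-U\Big).
$$
On $[0.1,0.6]$ we have $|\zeta^i|\le2\delta$. On this interval, whenever $U\in[\frac14,3]$,
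$$
\dot U\ge K\big(7\min\{U-2\delta,\tfrac12\}-U\big)\ge K/2,
$$
and symmetrically for $-U$. Thus, if $|U|\ge\frac14$ at some time in $[0.1,0.5]$, then $|U_{0.6}|\ge3$, and we are done.

Otherwise, all $r^i$ remain in $[-\frac12,\frac12]$ during $[0.1,0.5]$. Their mean over $G$ then solves $\mathrm d\bar r=K(\kappa-1)\bar r\,\mathrm dt+\mathrm d\bar\omega$, which forces
$$
|\bar r_{0.1}+Z|\le e^{-2K},\qquad Z=\int_{0.1}^{0.5}e^{-K(\kappa-1)(t-0.1)}\,\mathrm d\bar\omega_t .
$$
Given the past at time $0.1$, $Z$ is Gaussian with variance at least $1/(CK^2N)$. This event therefore has probability at most $CK\sqrt N e^{-2K}$. ∎

The next lemma lets us change the sign of a register while it is being overwritten.

**Lemma 10.** *Let $r,\tilde r$ be two copies of a register, with noises $\omega,\tilde\omega$. Suppose that, on the core of a phase, both relax at rate $aK$ to the same constant $f$. Assume that $a\in[0.9/L,1]$, and that $r,\tilde r,f\in[-R,R]$ at the start of the core. Let $a$, $f$ and a sign $\epsilon$ be known at that time.*

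*Set $\mathrm d\tilde\omega=-\epsilon\,\mathrm d\omega$ from the start of the core until*
$$
\tilde r-f=\epsilon(r-f)\tag{7}
$$
*first holds, or the core ends. Set $\mathrm d\tilde\omega=\epsilon\,\mathrm d\omega$ thereafter. Then (7) holds at the end of the core, outside a negligible event.*

*Proof.* Let $D$ be the difference of the two sides of (7), and shift time so that the core starts at $0$. Until $D$ vanishes, $\mathrm dD=-aKD\,\mathrm dt-2\epsilon\,\mathrm d\omega$. So $e^{aKt}D_t$ is a time-changed Brownian motion, started in $[-4R,4R]$. Its variance at time $0.6$ is at least $e^{1.2aK}/(CK^2)$. By the reflection principle, it avoids zero with probability at most $CKe^{-0.6aK}$. Once $D$ is zero, it remains zero. ∎

Multiplying independent Brownian increments by predictable signs again gives independent Brownian motions, by Lévy's characterisation. Lemma 10 therefore does not change the law of a system.

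### A.2 Roles and Committees

**Lemma 11.** *On an enlarged probability space, there are independent uniform bits $\Xi^i_n\in\{0,1\}$ and $\sigma$-fields $\mathcal G_n$ with the following properties.*

*(a) Outside the discarded events, $S(\xi^i)=2\Xi^i_n-1$ during phase 3 of cycle $n$.*

*(b) $\mathcal G_n$ contains the clock paths, the history of the system up to $t_{7n}$, and the bits $\Xi^i_k$ with $k\le n$.*

*(c) For every $n\ge0$, the bits with $k>n$, the data noise increments after $t_{7n}$, and $\mathcal G_n$ are independent.*

*The joint law is invariant under relabelling of the particles.*

*Proof.* Let $\xi'^{\,i}$ be an auxiliary copy of $\xi^i$, with the same clock and an independent noise. Let $\epsilon^i_n$ be independent uniform signs. Construct the noise of $\xi^i$ from that of $\xi'^{\,i}$ by applying Lemma 10, with sign $\epsilon^i_n$, in phase 1 of cycle $n$.

The equation in phase 2 is odd, so $\xi^i=\epsilon^i_n\xi'^{\,i}$ throughout phases 2 and 3. Define $2\Xi^i_n-1$ to be $\epsilon^i_n$ times the sign of $\xi'^{\,i}$ at the end of phase 2. Lemma 9, with $G=\{i\}$, gives (a).

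Let $\mathcal G_n$ be generated by the clock paths, the initial state, all noises up to $t_{7n}$, and the signs $\epsilon^i_k$ with $k\le n$. Then (b) is immediate. The signs with $k>n$ are independent of $\mathcal G_n$, of $\xi'$ and of the data noises, which gives (c). The construction is symmetric in the particles. ∎

Define the ideal roles and the committee sizes by
$$
R^i_0=\rho^i_0,\qquad R^i_n=(2R^i_{n-1}+\Xi^i_n)\bmod L,\qquad W_{l,n}=N^{-1}\#\{i:R^i_n=l\}.
$$
They have three properties that we shall use.

- For each $n$, the $R^i_n$ are i.i.d. uniform. By Hoeffding's inequality and $N\ge K$, we may discard the events $|LW_{l,n}-1|>0.1$.
- For $n\ge J$, the role $R^i_n$ is determined by the last $J$ bits, so it is independent of $\mathcal G_{n-J}$.
- If $R^i_{n-1}\in\mathcal T$, then $R^i_n\in\{6,\dots,11\}$. Thus no particle serves on a committee in two consecutive cycles.

The clocks, control registers and auxiliary variables form a closed system, which does not involve $\theta$. We call them the *control variables*. When analysing the data registers, we treat them as known at time zero.

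Let $\alpha_{l,n}$ be the sign of $\sum_{j:R^j_n=l}v^j$ at the start of phase 6 of cycle $n$, with $\operatorname{sgn}0=1$. Put $\pi_n=\prod_{l\in\mathcal T}\alpha_{l,n}$. We omit the index $n$ when it is clear.

**Proposition 12.** *For each $\theta\in[-1,1]$, the following hold in every cycle on a* good event *of probability at least $1-e^{-2cK}$.*

*(a) All registers and clock differences lie in $[-R,R]$.*

*(b) In phases 4–7, $\chi_l(\rho^i)=\mathbf 1\{R^i_n=l\}$ and $\chi_l(\rho'^{\,i})=\mathbf 1\{R^i_{n-1}=l\}$.*

*(c) In phases 6–7, $S(v^i)=\alpha_l$ for all members of committee $l$. For each $E$, all members of the two committees in $E$ have the same value of $S(u^i_E)\in\{\pm1\}$.*

*(d) In phase 6, $|y^i-W_{\mathsf B}/W_{\mathsf A}|\le2\delta$. The target of $e^i$ is zero outside $\mathsf C$, and in $\mathsf C$ it equals*
$$
L\alpha_{\mathsf A}\big[(1-\theta\pi_n)W_{\mathsf B}+Y\big],\qquad Y=\frac1N\sum_{j:R^j_n=\mathsf A}\Big(y^j-\frac{W_{\mathsf B}}{W_{\mathsf A}}\Big).\tag{8}
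$$

*(e) If $\theta=\pm1$ and $n\ge2$, then $\pi_n=\theta$.*

*Proof.* We argue by induction over the phases, outside the discarded events. Part (b) follows from the writing rule and Lemma 11.

Given (b), phase 5 is of the form treated in Lemma 9. We have $\kappa=8LW_l\in[7.2,8.8]$ for $v$, and $\kappa=8L\sum_{l\in E}W_l\in[14.4,17.6]$ for $u_E$. This gives (c).

The writing rule for $y$ gives the bound in (d), and (8) follows by substitution. All targets have modulus at most $8L$, which gives (a).

For (e), let $\theta=\pm1$, and note that $L|Y|\le0.03$. If $\pi_n=\theta$, then (8) has modulus at most $0.03$. Otherwise it has a fixed sign and modulus at least $1.7$. In phase 7, therefore, $Q(e^i)=\theta\pi_n$ in $\mathsf C$, and $Q(e^i)=1$ elsewhere.

The members of committee $l$ thus write a common value $2\alpha'_l$ to $s$, with $\alpha_l'=\pm1$. Each mask occurs in exactly two committees, so
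$$
\prod_{l\in\mathcal T}\alpha'_l=\pi_n\cdot\theta\pi_n=\theta .
$$
In phase 4 of the next cycle, the new members of $l$ have target $8LW_{l,n}\alpha'_l$, of modulus at least $7$. By the last claim of Lemma 9, $\alpha_{l,n+1}=\alpha'_l$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 1

Write $\Delta b=b(\theta_0,\cdot)-b(\theta,\cdot)$, and consider the statistic
$$
Z=\frac1{|I|}\int_I\Delta b(x^1_t,x^2_t,\dots,x^m_t)\cdot\big[\mathrm dx^1_t-b(\theta,x^1_t,x^{m+1}_t,\dots,x^{2m-1}_t)\,\mathrm dt\big].
$$
The two path laws are equivalent, so $Z$ has a version common to both. Under either law, $\|Z\|_{L^2}\le4M^2+2M\sigma\le6M^2$.

By exchangeability, $\mathbb EZ$ is unchanged if $(2,\dots,2m-1)$ is replaced by any tuple of distinct indices other than $1$. The proportion of tuples in $[N]^{2m-2}$ that are not of this form is at most $2m^2/N$. The drift part of the integrand is bounded by $4M^2$. The average over all tuples has expectation $2\mathcal L_I$ under $\theta_0$, and $0$ under $\theta$. Hence
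$$
\mathbb E_{\theta_0}Z-\mathbb E_\theta Z\ge2\mathcal L_I-32m^2M^2/N .
$$
By Cauchy–Schwarz with respect to the variation measure of the difference of the two laws, the left side is at most
$$
\big(\mathbb E_{\theta_0}Z^2+\mathbb E_\theta Z^2\big)^{1/2}(2\mathsf d_{2m-1})^{1/2}\le12M^2\sqrt{\mathsf d_{2m-1}}.\qquad∎
$$

### B.2 Proof of Theorem 2(i)

Let $X$ have parameter $1$. We construct a system $\tilde X$ with parameter $-1$, with the same initial state and control variables. The two systems will disagree about the sign held by one committee, which moves so as to avoid particles 1 and 2.

**The hidden committee.** Set $\ell_1=\mathsf C$. For $n\ge2$, let $\ell_n$ be the least element of
$$
\mathcal T\setminus\{R^1_{n-1},R^1_n,R^2_{n-1},R^2_n\}.
$$
Each particle excludes at most one committee, so this set is non-empty. The whole sequence $(\ell_n)$ is a function of the control variables.

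**The coupling.** Each data register has one *reset* per cycle: phase 1 for $v,e,u_E$, phase 4 for $y$, and phase 6 for $s$. During its reset, a register has a constant target and affects no other coordinate.

At the reset in cycle $n$, apply Lemma 10. Use the sign $\epsilon=-1$ in the following cases, and $\epsilon=1$ otherwise:

- for $v^i$, if $R^i_n=\ell_n$;
- for $u^i_E$, if $\ell_n\ne\ell_{n+1}$, $E=\{\ell_n,\ell_{n+1}\}$ and $R^i_n\in E$;
- for $s^i$, if $R^i_n=\ell_{n+1}$;
- for $y^i$, if $R^i_n=\ell_n=\mathsf A$.

Before the first reset, set $\mathrm d\tilde\omega=\epsilon\,\mathrm d\omega$, where $\epsilon=-1$ only for those $s^i$ with $R^i_0=\ell_1$. All data registers start at zero, so $\tilde r=\epsilon r$ initially.

Given the control variables, the data noises of $\tilde X$ are independent Brownian motions. So $\tilde X$ has the required law. We work on the good events of both systems, and outside the negligible events of Lemma 10.

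**The relation (7) persists.** We claim that (7) holds from the end of the core of each reset until the next reset begins. Here $f=W_{\mathsf B}/W_{\mathsf A}$ for $y$, and $f=0$ otherwise. The noises are related by the sign $\epsilon$. By pathwise uniqueness, it suffices to check that the targets are related by the same sign.

*Phase 4.* A member of $l$ reads $s^j$ for those $j$ with $R^j_{n-1}=l$. These registers are reversed exactly when $l=\ell_n$, as required.

*Phase 5.* Each group solves a closed, odd system of equations, and all its members have the same $\epsilon$. Particles outside the group have target zero.

*Phase 6.* Only $\alpha_{\ell_n}$ is reversed, so $\theta\pi_n$ is the same in both systems. If $\ell_n\ne\mathsf A$, then $\alpha_{\mathsf A}$ and $Y$ are unchanged, and so is (8). If $\ell_n=\mathsf A$, then $n\ge2$, so $\theta\pi_n=1$. The target (8) is then $L\alpha_{\mathsf A}Y$, and both $\alpha_{\mathsf A}$ and $Y$ are reversed. In either case $\tilde e^i=e^i$.

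*Phase 7.* The target of $s^i$ acquires a factor $-1$ from $v^i$ in committee $\ell_n$. If $\ell_n\ne\ell_{n+1}$, it acquires another from the mask in both $\ell_n$ and $\ell_{n+1}$. It is therefore reversed exactly in committee $\ell_{n+1}$.

This proves the claim.

**The observed particles.** Let $i\in\{1,2\}$. By the choice of $\ell_n$, a register of particle $i$ can have sign $-1$ only in two cases. These are $s^i$ before its first reset, if $R^i_0=\mathsf C$, and $v^i,u^i_E$ in cycle 1, if $R^i_1=\mathsf C$.

A register which agrees in the two systems and is given the sign $1$ continues to agree, including during its reset. Hence $\tilde X^i=X^i$ from time $t_8<9$ onwards.

Moreover, $\tilde X^i=X^i$ from time zero for both particles, unless one of $R^1_0,R^1_1,R^2_0,R^2_1$ equals $\mathsf C$. This exception has probability at most $4/L\le\varepsilon/2$. The discarded events have total probability at most $Ce^{-2cK}\le\min\{e^{-cK},\varepsilon/2\}$. Both bounds follow from the coupling inequality. ∎

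### B.3 Proof of Theorem 2(ii)

**The error equation.** Let $\Delta_t=\vartheta_{Kt}-\theta_0$ and $\gamma_0=30L$. In cycle $n$, write $\mathbf 1^j_l=\mathbf 1\{R^j_n=l\}$, and set
$$
I_n=\mathbf 1^1_{\mathsf C}\mathbf 1^2_{\mathsf B},\qquad \Gamma_t=\frac{\gamma_0L^2\psi_6(z^1_t)^2}{1+t}.
$$
On the good event, $\partial_\theta b(X^1,X^2)$ has only an $e$-component, equal to $-L\psi_6(z^1)I_n\alpha_{\mathsf B}\alpha_{\mathsf C}$. Substituting this into (2) gives
$$
\mathrm d\Delta=-\Gamma_tI_n\big(\mathbf 1^3_{\mathsf B}\Delta+F_t\big)\,\mathrm dt-\alpha_{\mathsf B}\alpha_{\mathsf C}\,\frac{\gamma_0L\psi_6(z^1_t)}{K(1+t)}\,I_n\,\mathrm d\omega^1_e,\tag{9}
$$
where
$$
F_t=\theta_0(\mathbf 1^3_{\mathsf B}-W_{\mathsf B})-\pi_n\Big(\mathbf 1^3_{\mathsf A}y^3-\frac1N\sum_j\mathbf 1^j_{\mathsf A}y^j\Big).
$$

Apply Lemma 8 to $y^j$ from the start of phase 4. In phase 6, it gives
$$
y^j_t=\frac{W_{\mathsf B}}{W_{\mathsf A}}+\zeta^j_t+O(e^{-K/(2L)}),\qquad \zeta^j_t=\int_{t_{7n-4}}^te^{-KW_{\mathsf A}\int_u^t\psi_4(z^j)}\,\mathrm d\omega^j_{y,u}.
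$$
Given the control variables and $\mathcal G_{n-1}$, the $\zeta^j$ are independent centred Gaussian processes, with variance at most $4/K$. Since $N\le e^{K/L}$, it follows that
$$
F_t=\theta_0\big(\mathbf 1^3_{\mathsf B}-\tfrac1L\big)-\pi_n\big(\mathbf 1^3_{\mathsf A}(1+\zeta^3_t)-\tfrac1L\big)+h_t,\tag{10}
$$
where, on the good event,
$$
|h_t|\le H_t:=C\Big(\big|W_{\mathsf A}-\tfrac1L\big|+\big|W_{\mathsf B}-\tfrac1L\big|+\Big|\frac1N\sum_j\mathbf 1^j_{\mathsf A}\zeta^j_t\Big|+\frac1{\sqrt N}\Big).
$$

Truncate $h_t$ to $[-H_t,H_t]$, and use (9)–(10) to define $\Delta$ on all of $\Omega_z$. This process equals the actual error on the good event. Define $\Delta(\tau)$ in the same way for every ordered triple $\tau$ of distinct particles.

Let $\mathbb E'$ denote expectation given $\Omega_z$ and the path of $\langle z\rangle$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. This conditioning fixes the times $t_k$ and preserves exchangeability. We have $\|H_t\|\le C/\sqrt N$.

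**One cycle.** Let $\Delta_n$ be the value at the end of cycle $n$, and let $\bar\Gamma_n$ be the integral of $\Gamma_t$ over that cycle. The core of phase 6 has length $0.6$, and $n\le1+t\le9n$ during that phase. Thus
$$
2L^3/n\le\bar\Gamma_n\le C/n .
$$
Solving the linear equation (9) gives, for $t$ in cycle $n$,
$$
\|\Delta_t-\Delta_{n-1}\|\le C(1+\|\Delta_{n-1}\|)/n.\tag{11}
$$
Its integrating factors are functions of the control variables, and lie within $C/n$ of $1$. Hence
$$
\Delta_n=(1-\bar\Gamma_nI_n\mathbf 1^3_{\mathsf B})\Delta_{n-1}+\eta^0_n+\pi_n\eta^1_n+\alpha_{\mathsf B}\alpha_{\mathsf C}\eta^2_n+r_n .\tag{12}
$$
Here $\|r_n\|\le C(1+\|\Delta_{n-1}\|)/n^2+C/(n\sqrt N)$, and
$$
\begin{aligned}
\eta^0_n&=-\theta_0\bar\Gamma_nI_n\big(\mathbf 1^3_{\mathsf B}-\tfrac1L\big),\\
\eta^1_n&=I_n\int\Gamma_t\big(\mathbf 1^3_{\mathsf A}(1+\zeta^3_t)-\tfrac1L\big)\,\mathrm dt,\\
\eta^2_n&=-I_n\int\frac{\gamma_0L\psi_6(z^1_t)}{K(1+t)}\,\mathrm d\omega^1_e ,
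\end{aligned}
$$
with integrals over phase 6 of cycle $n$.

**Decorrelation.** Let $n>J$. By Lemma 11, given $\mathcal G_{n-J}$, the roles $R^i_n$ are i.i.d. uniform and independent of the data noises of cycle $n$. Therefore
$$
\mathbb E'\big[\bar\Gamma_nI_n\mathbf 1^3_{\mathsf B}\,\big|\,\mathcal G_{n-J}\big]\ge2/n.\tag{13}
$$

Now take $N_3=\lfloor N/3\rfloor$ disjoint triples $\tau$, and fix $k\in\{0,1,2\}$. Given $\mathcal G_{n-J}$, the variables $\eta^k_n(\tau)$ are centred and pairwise uncorrelated, with second moments at most $C/n^2$. Indeed, the terms that involve only roles are independent and centred. The remaining terms are independent and centred given all the roles.

Let $\varsigma$ be any of the signs $1$, $\pi_n$, $\alpha_{\mathsf B}\alpha_{\mathsf C}$. It is invariant under relabelling, so exchangeability gives
$$
\big|\mathbb E'[\varsigma\,\Delta_{n-J}\eta^k_n]\big|=\Big|\mathbb E'\Big[\frac{\varsigma}{N_3}\sum_\tau\Delta_{n-J}(\tau)\,\eta^k_n(\tau)\Big]\Big|\le\frac{C\|\Delta_{n-J}\|}{n\sqrt N}.\tag{14}
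$$

**The recursion.** Put $V_n=\|\Delta_n\|^2$. By (11), there is a constant $n_0>J$ such that, for $n\ge n_0$,
$$
\|\Delta_{n-1}-\Delta_{n-J}\|\le C(1+\sqrt{V_{n-1}})/n .
$$
Square (12), and replace $\Delta_{n-1}$ by $\Delta_{n-J}$ in the cross terms. This costs at most $C(1+V_{n-1})/n^2$. Then (13) and (14) yield
$$
V_n\le\Big(1-\frac4n\Big)V_{n-1}+\frac{C\sqrt{V_{n-1}}}{n\sqrt N}+\frac{C(1+V_{n-1})}{n^2}.
$$
By Young's inequality, after increasing $n_0$,
$$
V_n\le\Big(1-\frac2n\Big)V_{n-1}+\frac Cn\Big(\frac1n+\frac1N\Big).
$$
Also $V_n\le C$ for $n\le n_0$, by (11). Induction gives $V_n\le C(1/n+1/N)$.

A fixed time $t$ lies in a cycle $n\ge\max\{1,t/8\}$, so (11) gives $\|\Delta_t\|^2\le C(1/(1+t)+1/N)$. Projecting onto $[-1,1]$ does not increase the error. The complement of the good event contributes at most $4e^{-2cK}\le4/N$. Returning to the original time scale proves the result. ∎

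### B.4 Proof of Theorem 2(iii)

Consider the core of phase 6 in a cycle with $R^1_n=\mathsf C$. On the good event, the drifts of particle 1 at $\theta$ and $\theta_0$, in the original time scale, differ in norm by
$$
LW_{\mathsf B}|\theta-\theta_0|\ge0.9|\theta-\theta_0| .
$$
On $\Omega_z$, these cores occupy a fixed positive fraction of any rescaled interval of length at least $C$. Given the clocks, $R^1_n=\mathsf C$ with probability $1/L$. Removing the complement of the good event reduces the expected fraction of such times by at most $e^{-2cK}$. The claim follows after decreasing $c$. ∎

### B.5 Proof of Theorem 7

**The model.** Let $q=2m-1$ and $L=2^J\ge8q/\varepsilon$. Take $\mathcal T=\{q,\dots,2q-1\}$, with elements named $\mathsf A_1,\dots,\mathsf A_{m-1},\mathsf B_1,\dots,\mathsf B_{m-1},\mathsf C$. Their successor roles lie in $\{2q,\dots,4q-1\}$, so again no particle serves in two consecutive cycles.

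Use one mask for each pair of committees, and delete the register $y$. Replace the target of $e^i$ in phase 6 by
$$
L^{m-1}\chi_{\mathsf C}(\rho^i)\Big[\prod_{k=1}^{m-1}\langle\chi_{\mathsf A_k}(\rho)S(v)\rangle-\theta S(v^i)\prod_{k=1}^{m-1}\langle\chi_{\mathsf B_k}(\rho)S(v)\rangle\Big].
$$
This is an $m$-body interaction. The rest of the construction is unchanged.

Now discard the negligible events $|LW_{l,n}-1|>1/(20m)$. Then $P_{\mathsf A}=\prod_kLW_{\mathsf A_k}$ and $P_{\mathsf B}=\prod_kLW_{\mathsf B_k}$ lie in $[0.95,1.06]$. The target (8) becomes
$$
\Big(\prod_k\alpha_{\mathsf A_k}\Big)\big(P_{\mathsf A}-\theta\pi_nP_{\mathsf B}\big).\tag{15}
$$
For $\theta=\pm1$, its modulus is at most $0.11$ if $\pi_n=\theta$, and at least $1.9$ otherwise. So the proof of Proposition 12(a)–(c) and (e) applies. The argument of Appendix B.4 also applies, with $P_{\mathsf B}$ in place of $LW_{\mathsf B}$.

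**The lower bound for $q$ particles.** In each of the cycles $J,2J,\dots$, independently, the first $q$ particles occupy all $q$ committees with probability at least $L^{-q}$.

Consider the first rescaled time after $8$ at which $\psi_6(z^1)=1$ and the observed registers $\rho^i$ indicate all $q$ committees. At that time, output $\prod_{i\le q}S(v^i)$. On the good event this equals $\theta$, by Proposition 12(c) and (e). Under either parameter, the test therefore errs or fails to stop by original time $t$ with probability at most $Ce^{-c\sigma t}+e^{-2cK}$. This proves the bound on $\mathsf d_{2m-1}$.

**The upper bounds for $q-1$ particles.** Let $\theta=\pm1$ and $D_n=|P_{\mathsf A,n}-P_{\mathsf B,n}|$. We define two auxiliary systems by changing the phase 6 target of $e^i$, for $i\le q-1$ and $n\ge2$. In $X^\dagger$, we truncate this target to $[-D_n,D_n]$. In $X^\circ$, we replace it by zero.

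The proof of Proposition 12 applies to both systems. Indeed, $\pi_n=\theta$ for $n\ge2$ by induction, and each version of the target then gives $Q(e^i)=1$. By (15), $X^\dagger=X$ on the good event.

Given the control variables, the drifts of $X^\dagger$ and $X^\circ$ differ in $q-1$ coordinates, by at most $KD_n$ in cycle $n$. The noise variance is $1/K$ per unit time. The roles are i.i.d. uniform and independent of the clocks, so $\mathbb ED_n^2\le C/N$. At most $C\sigma t$ cycles begin before original time $t$. By Girsanov's theorem, the relative entropy between the two systems up to that time is at most
$$
CK^3\cdot\frac{\sigma t}{N}=\frac{Ct}{\sigma^2N}.
$$
By Pinsker's inequality, it remains to compare the laws of $X^\circ$ at $\theta=1$ and $\theta=-1$.

Use the coupling of Appendix B.2. The $q-1$ observed particles exclude at most $q-1$ committees, so $\ell_n$ exists. Give $e^i$ the sign $-1$ when $i\ge q$, $R^i_n=\mathsf C$ and $\ell_n\in\{\mathsf A_1,\dots,\mathsf A_{m-1}\}$. Keep the other signs as before.

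The product $\theta\pi_n$ is the same in both systems, so (15) is reversed exactly when $\ell_n$ is one of the $\mathsf A_k$. This cannot occur for $n=1$. For $n\ge2$, the observed particles have target zero. Since $Q$ is even, the check of phase 7 is unaffected.

Outside the discarded events, the observed trajectories therefore agree from rescaled time $9$. They agree from time zero unless an observed particle has role $\mathsf C$ in cycle 0 or 1. This has probability at most $2(q-1)/L\le\varepsilon/2$. Both bounds on $\mathsf d_{2m-2}$ follow. ∎
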